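\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Wass}{Wass}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adversarial Regularizers with Random Sampling Patterns\\ Attain Supervised Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarial regularizer is a $1$-Lipschitz critic trained, without paired data, to separate clean images from naive reconstructions. We ask whether this training brings the variational reconstruction close to the ground truth when the forward operator is undersampled. Suppose that each measurement consists of $m$ independent bounded views, such as random pixels, $k$-space lines or projection angles, and that noise is added to the training measurements. We prove that the training loss of an arbitrary critic then bounds its mean squared reconstruction error, and we bound the optimal loss in terms of the Bayes risk. For every image distribution, an optimal critic consequently attains each rate $m^{-\alpha}$, $1/2<\alpha\le1$, that a supervised method attains uniformly over the views. After quantization of the training images it attains every supervised mean squared error rate with $\alpha<1$. The constants do not depend on the dimension. If the sampling pattern is fixed during training, these guarantees fail. With exact data and the pseudo-inverse, inpainting a constant image of unknown brightness already requires half of the pixels.
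\end{abstract}

\section{Introduction}
Variational methods reconstruct an image by balancing a data term against a regularization functional. Lunz, \"Oktem and Sch\"onlieb \cite{AR} proposed to learn this functional as a Wasserstein critic \cite{WGAN} between clean images and naive reconstructions. Their training uses no pairs and never solves the variational problem. Even so, their undersampled CT reconstructions came within about one decibel of a supervised network.

Their theory does not explain this observation. It concerns an infinitesimal gradient step on the critic, the form of one optimal critic under a projection assumption, and stability with respect to the data. The training loss is a difference of two averages over unrelated images. It is not evident why a small value should say anything about the distance between a reconstruction and its own ground truth, least of all in the null space of the operator.

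We show that it does, provided that the sampling pattern varies over the training set. The results are the following.
\begin{enumerate}
\item For operators made of independent bounded views, the training loss of any $1$-Lipschitz critic bounds its reconstruction error (Theorem \ref{thm:loss}). The critic need not be optimal or convex, and no data manifold is assumed.
\item The optimal loss is bounded by the rate--distortion trade-off of the image distribution, and also by its Bayes learning curve (Theorem \ref{thm:opt}).
\item Adversarial training therefore matches the rates of supervised reconstruction (Theorem \ref{thm:rates}). A counterexample shows that the comparison cannot hold without qualification (Proposition \ref{prop:spikes}).
\item For a fixed undersampled operator, the loss rewards large components in the null space (Theorem \ref{thm:blind}). For exact data we determine precisely when an optimal critic can recover the ground truth (Theorem \ref{thm:half}).
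\end{enumerate}

\section{Background}

\subsection{Inverse Problems with Random Views}
Images lie in a compact set $\Omega\subset\R^n$. We write $\|\cdot\|$ for the Euclidean norm, and $C,c>0$ for universal constants that may change from line to line. A \emph{view} is a random $d\times n$ matrix $a$. An image $x$ is observed through independent copies $a_1,\dots,a_m$ of $a$ and the data $a_ix+\sigma g_i$, where $\sigma\ge0$ and the $g_i$ are independent standard Gaussian vectors in $\R^d$. After stacking and normalizing,
\begin{align}\label{eq:model}
y=Ax+\frac{\sigma}{\sqrt m}\,g,\qquad A=\frac1{\sqrt m}(a_1;\dots;a_m),\qquad g=(g_1;\dots;g_m).
\end{align}

\begin{assume}\label{ass}
We have $\E\,a^Ta=I$. Every $a$ in the support of the view distribution satisfies $\|a\|_F^2\le\kappa n$ and $\|az\|\le B$ for all $z\in\Omega$, where $B>0$. Moreover $n\ge2$ and
\[
C_0\kappa^2\log n\le m\le n/d
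\]
for a sufficiently large universal constant $C_0$.
\end{assume}

This assumption is in force everywhere except in Section \ref{sec:fixed}. It implies $\kappa\ge1$, $n\ge100$, and $\|z\|\le B$ on $\Omega$.

For inpainting, $a=\sqrt n\,e_j^T$ with $j$ uniform, $\Omega=n^{-1/2}[-1,1]^n$ and $B=\kappa=1$. For Cartesian MRI, $a$ is a rescaled block of rows of the Fourier matrix in real form. If $\Sigma=\E\,a^Ta$ is merely invertible, we change variables by $z\mapsto\Sigma^{1/2}z$. The backprojection used below then becomes $\Sigma^{-1}A^Ty$, which for CT with random angles is a filtered backprojection. In that case errors and Lipschitz constants refer to the norm $\|\Sigma^{1/2}\cdot\|$ of the fully sampled data.

\subsection{Guarantees for Learned Regularizers}
Convex and weakly convex adversarial regularizers are convergent regularization methods \cite{ACR,AWCR,survey}. Their limit is a solution that minimizes the learned functional, or a critical point, and need not be the ground truth. Gradient steps on optimal critics are studied in \cite{Heaton,Milne}. Optimal critics have been computed among spectral regularizers \cite{Burger} and among gauges of star bodies \cite{Star}. We are not aware of an earlier bound on the reconstruction error in terms of the adversarial loss for the operators considered here.

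The closest optimality results concern other estimators. Posterior sampling is instance-optimal for Gaussian measurement matrices \cite{Jalal}. The denoising risk of a convex regularizer governs its performance with Gaussian measurements \cite{Oymak}. For Gaussian denoising, the Bayes risk integrated over all noise levels is comparable to the integrated risk of the quadratic transport map \cite{InfoEst,IntMMSE}; see also \cite{Zadik}. Theorem \ref{thm:opt}(b) is in the spirit of these last results, but treats a single noise level, the cost $\|x-x'\|$ and random undersampling. The need for several operators is familiar when no clean images are available \cite{Tachella}. In Section \ref{sec:fixed} it arises although they are available.

Our proofs use offset complexities \cite{offset}, decoupling by mutual information \cite{Russo,Xu}, its chained form \cite{Asadi}, and the relation between mutual information and cumulative Bayes risk \cite{Haussler}.

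\subsection{Supervised reconstruction}
Let $\mu$ be a distribution on $\Omega$ and $X\sim\mu$. Let $U_k$ consist of $k$ independent views of $X$ together with their data at noise level $\sigma$. Here $k\ge0$ is arbitrary. Define
\[
R(k)=\min_{\phi}\E\|\phi(U_k)-X\|^2,\qquad \rho(k)=\min_\phi\E\|\phi(U_k)-X\|_{\max}^2 ,
\]
where $\phi$ ranges over all measurable maps into $\Omega$, and $\|h\|_{\max}$ is the largest value of $\|ah\|$ over the support of $a$. Both risks are nonincreasing in $k$. They describe the best that any supervised method can do with unlimited paired data. Allowing values outside $\Omega$ lowers them by at most a factor $4$.

Since $\|h\|\le\|h\|_{\max}$, we have $R\le\rho$. Conversely, suppose that differences of images are incoherent, in the sense that $\|x-x'\|_{\max}\le L\|x-x'\|$ on $\supp\mu$. Projecting the estimate onto $\supp\mu$ then gives $\rho\le4L^2R$.

\section{Learning a regularization functional from random views}

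\subsection{The critic and its loss}
We use the method of \cite{AR} with two provisions: each training measurement has its own views, and its noise level is raised to $\tau$. Fix
\begin{align}\label{eq:par}
\tau\ge400(\sigma+B),\qquad \ell=\tau\sqrt{n/m},\qquad \lambda=\ell/4 .
\end{align}
\begin{enumerate}
\item Add independent Gaussian noise to each training measurement $y$ so that \eqref{eq:model} holds with $\tau$ in place of $\sigma$. Let $\Prob_n$ be the distribution of the backprojections $A^Ty$, and $\Prob_r$ the distribution on $\Omega$ of the underlying images.
\item Train a $1$-Lipschitz function $f:\R^n\to\R$, the \emph{critic}, to make $\E_{\Prob_r}f-\E_{\Prob_n}f$ small.
\item Given a new measurement \eqref{eq:model}, return
\begin{align}\label{eq:var}
\hat x\in\argmin_{z\in\Omega}\ \|Az-y\|^2+\lambda f(z).
\end{align}
\end{enumerate}
Any measurable choice of minimizer is allowed. We write $\Err_\mu(f)=\E\|\hat x-X\|^2$ when the true image $X$ is drawn from $\mu$.

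The training backprojection of an image $u$ equals $u+W_u$, with artifact
\[
W_u=(A^TA-I)u+\tau\zeta,\qquad \zeta=\frac1m\sum_{i=1}^m a_i^Tg_i .
\]
Note that $\E W_u=0$. Set
\begin{align*}
\delta_f(u)&=\E\big[\|W_u\|+f(u)-f(u+W_u)\big]\ \ge 0,\\
\Loss(f)&=\E_{X\sim\Prob_r}\delta_f(X)=\E\|W_X\|+\E_{\Prob_r}f-\E_{\Prob_n}f .
\end{align*}
Thus $\Loss$ is the training loss plus a constant that does not depend on $f$. By Kantorovich duality \cite{Villani}, its minimum over all critics is attained and equals
\[
\Loss^*=\E\|W_X\|-\Wass_1(\Prob_r,\Prob_n).
\]

We need two auxiliary facts, which are proved in Appendix A.

\begin{lemma}[Size of the artifacts]\label{lem:size}
For every $u\in\Omega$ we have $\E\|W_u\|^2\le2\ell^2$, and $\ell/2\le\|W_u\|\le2\ell$ with probability at least $1-50/n$.
\end{lemma}

\begin{lemma}[Comparison with backprojected noise]\label{lem:comp}
Let $H\subset\R^n$ be compact, and let $p(h)$ and $\psi(a,h)$ be continuous with $|\psi(a,h)-\psi(a,h')|\le L\|a(h-h')\|$ for $h,h'\in H$. Then
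\[
\E\max_{h\in H}\Big[\E\psi(a,h)-\frac1m\sum_i\psi(a_i,h)-p(h)\Big]\le\E\max_{h\in H}\big[\sqrt{2\pi}\,L\ip{\zeta}{h}-p(h)\big].
\]
\end{lemma}

\subsection{Error Analysis for an Arbitrary Critic}
A critic with small loss rises at almost unit slope from $u$ to $u+W_u$. It therefore cannot be small at any point that is noticeably closer to $u+W_u$ than $u$ is. This limits the correlation between its sublevel sets and the artifacts. The same correlation determines whether new views can confuse $u$ with another point of a sublevel set.

\begin{theorem}[The loss bounds the error]\label{thm:loss}
Let $f$ be any critic. For every true image $x\in\Omega$ and every $u\in\Omega$,
\begin{align}\label{eq:pointwise}
\E\|\hat x-x\|^2\le3\|x-u\|^2+4\ell\,\delta_f(u)+C\frac{\tau^2}{m}.
\end{align}
Consequently, for all distributions $\mu$ and $\Prob_r$ on $\Omega$,
\begin{align}\label{eq:cal}
\Err_\mu(f)\le3\Wass_2(\mu,\Prob_r)^2+4\ell\,\Loss(f)+C\frac{\tau^2}{m}.
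\end{align}
\end{theorem}
\begin{proof}
Write $W=W_u$. For $h\in H=\Omega-u$ and $w\in\R^n$, define
\begin{gather*}
\varphi(h)=f(u+h)-f(u),\qquad p(h)=\tfrac12\|h\|^2+\max\{2\ell\varphi(h),\tfrac12\ell\varphi(h)\},\\
F(w)=\max_{h\in H}\big[\ip wh-p(h)\big].
\end{gather*}
The function $F$ is convex and Lipschitz, and it is nonnegative because $p(0)=0$. Jensen's inequality gives $F(0)\le\E F(W)$.

\emph{Step 1: the loss bounds $\E F(W)$.} Let $D=\|W\|+f(u)-f(u+W)\ge0$. From $f(u+W)\le f(u+h)+\|W-h\|$ we get $D+\varphi(h)\ge\|W\|-\|W-h\|$. Multiplying by $\|W\|$ and using $2\|W\|\|W-h\|\le\|W\|^2+\|W-h\|^2$ gives
\[
\|W\|D\ \ge\ \ip Wh-\tfrac12\|h\|^2-\|W\|\varphi(h).
\]
On the event $G=\{\ell/2\le\|W\|\le2\ell\}$ the right side is at least $\ip Wh-p(h)$. Hence $F(W)\le2\ell D$ on $G$.

Off $G$ we use $\|a_ih\|\le2B$ and $\|h\|\le2B$, which give
\[
F(W)\le F(0)+S,\qquad S=4B^2+\frac{2B\tau}m\sum_i\|g_i\| .
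\]
We have $\E S\le\tau^2\sqrt d$. Since $\operatorname{Var}\|g_i\|\le1$, also $\operatorname{Var}S\le\tau^4/m$. By Lemma \ref{lem:size}, the Cauchy--Schwarz inequality and $md\le n$,
\[
\E[S\,1_{G^c}]\le\frac{50\tau^2\sqrt d}n+\tau^2\sqrt{\frac{50}{mn}}\le C\frac{\tau^2}m .
\]
Finally $F(0)\Pr(G^c)\le\frac12\E F(W)$. Adding the contributions of $G$ and $G^c$, we obtain
\begin{align}\label{eq:step1}
\E F(W)\le4\ell\,\delta_f(u)+C\tau^2/m .
\end{align}

\emph{Step 2: removing the aliasing.} The function $t\mapsto\E F(t\zeta)$ is convex and even, so it is nondecreasing for $t\ge0$. Let $V=(A^TA-I)u$. Lemma \ref{lem:comp} with $\psi(a,h)=\ip{au}{ah}$ gives
\[
\E F(-V)\le\E F(\sqrt{2\pi}B\zeta)\le\E F(\tau\zeta/2).
\]
Since $\tau\zeta=W-V$, convexity gives $\E F(\tau\zeta/2)\le\frac12\E F(W)+\frac12\E F(-V)$. Together these inequalities show that
\begin{align}\label{eq:step2}
\E F(t\zeta)\le\E F(W)\qquad\text{for }0\le t\le\tau/2 .
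\end{align}

\emph{Step 3: the reconstruction.} From now on $A$ and $\zeta$ belong to the new measurement. Put $h=\hat x-u$ and $b=u-x$. Comparing the values of \eqref{eq:var} at $\hat x$ and at $u$ gives
\[
\|A(h+b)\|^2\le\|Ab\|^2+2\sigma\ip\zeta h-\lambda\varphi(h).
\]
If $\varphi(h)\ge0$, then $\lambda\varphi(h)=\frac18p(h)-\frac1{16}\|h\|^2$. Otherwise $\lambda\varphi(h)=\frac12p(h)-\frac14\|h\|^2$. As $p\ge-F(0)$, in both cases
\[
\lambda\varphi(h)\ge\tfrac18p(h)-\tfrac38F(0)-\tfrac14\|h\|^2 .
\]
Using $\frac14\|h\|^2\le\frac12\|h+b\|^2+\frac12\|b\|^2$, we arrive at
\begin{align*}
\tfrac12\|h+b\|^2\le{}&\|Ab\|^2+\tfrac12\|b\|^2+\tfrac38F(0)+\tfrac1{16}\big[32\sigma\ip\zeta h-p(h)\big]\\
&+\tfrac1{16}\big[16\|h+b\|^2-16\|A(h+b)\|^2-p(h)\big].
\end{align*}
The first bracket is at most $F(32\sigma\zeta)$. For the second, apply Lemma \ref{lem:comp} with $\psi(a,h)=16\|a(h+b)\|^2$. Since $\|a(h+b)\|\le2B$, we may take $L=64B$, so the expectation of this bracket is at most $\E F(161B\zeta)$. Both $32\sigma$ and $161B$ are at most $\tau/2$. By \eqref{eq:step2} and $\E\|Ab\|^2=\|b\|^2$,
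\[
\E\|\hat x-x\|^2\le3\|b\|^2+\E F(W).
\]
With \eqref{eq:step1} this proves \eqref{eq:pointwise}. Averaging over a $\Wass_2$-optimal coupling of $x\sim\mu$ and $u\sim\Prob_r$ proves \eqref{eq:cal}.
\end{proof}

\begin{remark}
Theorem \ref{thm:loss} applies to any $1$-Lipschitz network at any stage of training, including the input-convex networks used in \cite{ACR}. Within each architecture, adversarial training minimizes an upper bound on the supervised error of \eqref{eq:var}. This is the error that bilevel learning tries to minimize directly.
\end{remark}

\subsection{Analysis of the Optimal Loss}
The number $\Loss^*$ is what optimal transport saves by matching backprojections to images other than their own. We bound this saving by showing that a coarse description of the matched image carries little information about the artifact. Below, $I$ denotes mutual information in nats. The following lemma is also proved in Appendix A.

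\begin{lemma}[Decoupling]\label{lem:dec}
Let $X_0\in\Omega$ be independent of $(A,g)$ and put $W=W_{X_0}$. Let $J\in\Omega-\Omega$ be a random vector with $I(J;A,g\mid X_0)\le\iota$. Then for $0<\theta\le1$,
\begin{align}
\E|\ip WJ|&\le\theta\,\E\|J\|^2+\frac{\tau^2(\iota+1)}{\theta m},\label{eq:dec1}\\
\E|\ip WJ|&\le2\Big(\E\|J\|_{\max}^2\cdot\frac{\tau^2(\iota+1)}m\Big)^{1/2}.\label{eq:dec2}
\end{align}
\end{lemma}

We also use a standard bound on the information in new data. The laws of one view and its data under two images $x,x'$ have Kullback--Leibler divergence $\E\|a(x-x')\|^2/(2\sigma^2)=\|x-x'\|^2/(2\sigma^2)$. Mutual information is at most the average divergence from any reference law. Suppose that $U$ consists of $s$ new observations of $X$, conditionally independent of $Y$ given $X$. Then for every function $\phi$,
\begin{align}\label{eq:info}
I(U;X\mid Y)\le\frac s{2\sigma^2}\,\E\|X-\phi(Y)\|^2 .
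\end{align}

\begin{theorem}[The optimal loss]\label{thm:opt}
Let $\Prob_r$ be any distribution on $\Omega$.
\begin{enumerate}
\item[(a)] For every random pair $(X,\tilde X)$ in $\Omega\times\Omega$ with $X\sim\Prob_r$,
\[
\ell\,\Loss^*\le C\Big(\frac{\tau^2}m\big(I(X;\tilde X)+1\big)+\ell\,\big(\E\|X-\tilde X\|^2\big)^{1/2}\Big).
\]
\item[(b)] Let $\rho$ be the risk defined above for $\mu=\Prob_r$. For every integer $1\le k\le10^{-4}m\sigma^2/\tau^2$,
\[
\ell\,\Loss^*\le C\Big(\sum_{j\ge0}2^j\rho(4^jk)+\frac{\tau^2}m\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X_0\sim\Prob_r$ and $W=W_{X_0}$. Extend the probability space by $X_1\sim\Prob_r$ so that $(X_1,X_0+W)$ is a $\Wass_1$-optimal coupling. Put
\[
\Delta=X_1-X_0,\qquad r^2=\E\|\Delta\|^2,\qquad\Gamma=\E|\ip W\Delta|,\qquad T=\|W\|-\|W-\Delta\| .
\]
Then $\Loss^*=\E T$ and
\[
T\cdot(\|W\|+\|W-\Delta\|)=2\ip W\Delta-\|\Delta\|^2 .
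\]
On the event of Lemma \ref{lem:size}, the sum in parentheses lies in $[\ell/2,5\ell]$, because $\|\Delta\|\le2B\le\ell$. On that event $\ell T+\frac15\|\Delta\|^2\le4|\ip W\Delta|$. On its complement the left side is at most $3B\ell$. Since $150B\ell/n\le\tau^2/m$,
\begin{align}\label{eq:reduce}
\ell\,\Loss^*+\tfrac15r^2\le4\Gamma+\tau^2/m .
\end{align}
It therefore suffices to bound $\Gamma$ by $r^2/20$ plus the claimed right side. Set $\theta=1/100$.

(a) Generate $\tilde X$ from $X_1$ through the given conditional law, with fresh randomness. Write $\varepsilon^2=\E\|X_1-\tilde X\|^2$ and $\iota=I(X_1;\tilde X)$. By data processing, $J=\tilde X-X_0$ satisfies $I(J;A,g\mid X_0)\le\iota$. Splitting $\Delta=J+(X_1-\tilde X)$ and using \eqref{eq:dec1} and Lemma \ref{lem:size}, we get
\[
\Gamma\le2\theta(r^2+\varepsilon^2)+\frac{\tau^2(\iota+1)}{\theta m}+2\ell\varepsilon .
\]
As $\varepsilon\le2B\le\ell$, this proves (a).

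(b) Write $\rho_j=\rho(4^jk)$ and $\Lambda=\sum_j2^j\rho_j$. We may assume $\Lambda<\infty$. Draw an infinite sequence of fresh observations of $X_1$ at noise level $\sigma$, and let $Y_j$ consist of the first $4^jk$ of them. Let $Z_j\in\Omega$ be the function of $Y_j$ that attains $\E\|Z_j-X_1\|_{\max}^2=\rho_j$. Then
\begin{align}\label{eq:chain}
\Delta=(Z_0-X_0)+\sum_{j\ge0}(Z_{j+1}-Z_j),
\end{align}
with convergence in $L^2$.

Let $\iota_j=I(Y_j;X_1\mid X_0)$. Given $X_1$, the variable $Y_j$ is independent of $(X_0,A,g)$. So every function $J$ of $(Y_j,X_0)$ satisfies $I(J;A,g\mid X_0)\le\iota_j$. We bound $\iota_j$ by the chain rule and \eqref{eq:info}. For the first $k$ observations we predict $X_1$ by $X_0$. For the $3\cdot4^ik$ observations that follow $Y_i$ we predict it by $Z_i$. This yields
\[
\iota_j\le\frac k{2\sigma^2}\Big(r^2+3\sum_{i<j}4^i\rho_i\Big).
\]
Since $k\le\theta^2m\sigma^2/\tau^2$, it follows that
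\begin{align}\label{eq:iota}
\frac{\tau^2(\iota_j+1)}m\le\theta^2r^2+\frac{\tau^2}m+\sum_{i<j}4^i\rho_i .
\end{align}

For the first term of \eqref{eq:chain}, we have $\E\|Z_0-X_0\|^2\le2r^2+2\rho_0$. By \eqref{eq:dec1} and \eqref{eq:iota},
\[
\E|\ip W{Z_0-X_0}|\le3\theta r^2+2\theta\rho_0+\frac{\tau^2}{\theta m}.
\]
For the other terms, $\E\|Z_{j+1}-Z_j\|_{\max}^2\le4\rho_j$. By \eqref{eq:dec2} and \eqref{eq:iota},
\[
\E|\ip W{Z_{j+1}-Z_j}|\le4\sqrt{\rho_j}\Big(\theta r+\frac\tau{\sqrt m}+\sum_{i\le j}2^i\sqrt{\rho_i}\Big).
\]
Put $\beta_j=(2^j\rho_j)^{1/2}$, so that $\sum_j\beta_j^2=\Lambda$. The Cauchy--Schwarz inequality gives
\[
\sum_j\sqrt{\rho_j}\le\sqrt{2\Lambda},\qquad
\sum_j\sum_{i\le j}2^i\sqrt{\rho_i\rho_j}=\sum_{t\ge0}2^{-t/2}\sum_i\beta_i\beta_{i+t}\le4\Lambda .
\]
Summing over \eqref{eq:chain} and using $4\theta r\sqrt{2\Lambda}\le\theta r^2+8\theta\Lambda$, we conclude that $\Gamma\le4\theta r^2+C(\Lambda+\tau^2/m)$. As $4\theta<1/20$, the claim follows from \eqref{eq:reduce}.
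\end{proof}

\begin{remark}[Finite training sets]
Let $\Prob_r$ be the empirical distribution of $N$ images, with $\Prob_n$ simulated from them. Part (a) with $\tilde X=X$ and Theorem \ref{thm:loss} show that every optimal critic satisfies $\Err_\mu(f)\le3\Wass_2(\mu,\Prob_r)^2+C\tau^2(1+\log N)/m$.
\end{remark}

\section{Comparison with Supervised Reconstruction}
We can now compare adversarial training with the best possible use of paired data.

\begin{theorem}[Supervised rates]\label{thm:rates}
Let $\mu$ be any distribution on $\Omega$, let $\sigma>0$, and let $k$ be an integer with $1\le k\le10^{-4}m\sigma^2/\tau^2$. In each case below, let $f$ be any critic with $\Loss(f)\le\Loss^*+\gamma$, and put $\eta=\tau^2/m+\ell\gamma$.
\begin{enumerate}
\item[(i)] If $\Prob_r=\mu$, then
\[
\Err_\mu(f)\le C\Big(\sum_{j\ge0}2^j\rho(4^jk)+\eta\Big).
\]
\item[(ii)] If $\Prob_r=\mu$ and $R(i)\le K\sigma^2/(i+1)$ for some $K\ge1$ and all $i\ge0$, then
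\[
\Err_\mu(f)\le C\Big(\frac{K\tau^2\log n}m+\eta\Big).
\]
\item[(iii)] There is a quantizer $q:\Omega\to\Omega$ such that $q_\#\mu$ is discrete and, for $\Prob_r=q_\#\mu$,
\[
\Err_\mu(f)\le C\Big(\frac1k\sum_{i=0}^{k-1}R(i)+\eta\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) combines \eqref{eq:cal} with Theorem \ref{thm:opt}(b). For the other parts, let $X\sim\mu$ and let $\tilde X_s$ be the estimator that attains $R(s)$. Applying \eqref{eq:info} to one observation at a time gives
\begin{align}\label{eq:cum}
I(X;\tilde X_s)\le I(X;U_s)\le\frac1{2\sigma^2}\sum_{i<s}R(i).
\end{align}

For (ii), take $s=nm\le n^2$. Then $I(X;\tilde X_s)\le CK\log n$ and $\ell\sqrt{R(s)}\le\tau\sigma\sqrt K/m\le K\tau^2/m$. Now apply Theorem \ref{thm:opt}(a) and \eqref{eq:cal}.

For (iii), write $\bar R=k^{-1}\sum_{i<k}R(i)$ and $\iota=I(X;\tilde X_k)$. Then $R(k)\le\bar R$, and $\tau^2\iota/m\le\bar R$ by \eqref{eq:cum}. We use the strong functional representation lemma \cite[Theorem 1]{SFRL}. It states that a pair $(X,Y)$ with finite mutual information can be realized as $Y=\Phi(X,Z)$, where $Z$ is independent of $X$ and, in bits, the conditional entropy satisfies $\mathsf H(Y\mid Z)\le I(X;Y)+\log_2(I(X;Y)+1)+4$. Apply it to $Y=\tilde X_k$. By averaging over $Z$, some map $q=\Phi(\cdot,z)$ satisfies
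\[
\E\|X-q(X)\|^2+\frac{\tau^2}m\mathsf H(q(X))\le R(k)+C\frac{\tau^2}m(\iota+1)\le C\Big(\bar R+\frac{\tau^2}m\Big).
\]
The first term on the left bounds $\Wass_2(\mu,q_\#\mu)^2$. Theorem \ref{thm:opt}(a), applied to the pair $(q(X),q(X))$, gives $\ell\Loss^*\le C\tau^2(\mathsf H(q(X))+1)/m$. The claim follows from \eqref{eq:cal}.
\end{proof}

To read off rates, take $\tau=400(\sigma+B)$, $\gamma=0$ and $k$ as large as allowed. Then $k$ is a fraction of $m$ that depends only on $B/\sigma$, and $\eta$ is of order $1/m$.
\begin{itemize}
\item If $\rho(i)=O(i^{-\alpha})$ with $1/2<\alpha\le1$, the series in (i) is geometric and $\Err_\mu(f)=O(m^{-\alpha})$. For incoherent images the same holds with $R$ in place of $\rho$.
\item If $R(i)=O(i^{-\alpha})$ with $0<\alpha<1$, then (iii) gives $\Err_\mu(f)=O(m^{-\alpha})$ without any incoherence.
\end{itemize}
Neither statement loses a logarithm or a factor that depends on the dimension. Parts (i) and (ii) use only unpaired images and measurements. Part (iii) requires measurements simulated from the quantized images.

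One might hope that (ii) extends to slower rates, so that neither $\rho$ nor quantization would be needed. This is false for every $\alpha<1$, even when the critic is the distance function singled out in \cite{AR}.

\begin{proposition}\label{prop:spikes}
Let $0<\alpha<1$. There is a constant $K$ such that, for all large $m$, some inpainting problem with $\sigma=B=1$ and $\mu=\Prob_r$ satisfies Assumption \ref{ass} and has the following properties. First, $R(i)\le K(i+1)^{-\alpha}$ for all $i$. Second, the distance to $\supp\mu$ is an optimal critic. Third, for this critic and every $(A,y)$, problem \eqref{eq:var} has two minimizers at distance at least $1$ from each other.
\end{proposition}
\begin{proof}
Let $n=m^\nu$ with an integer $\nu>1/(1-\alpha)$. For large $m$, Assumption \ref{ass} holds and $n\ge4m$. Let $\M_+$ consist of the vectors in $n^{-1/2}\{\pm1\}^n$ with exactly $m$ negative entries. Put $\M_-=-\M_+$, and let $\mu$ be uniform on $\M=\M_+\cup\M_-$.

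Consider two estimators based on $i$ observations. The first returns $\pm n^{-1/2}(1,\dots,1)$ according to the sign of the sum of all data. Its risk is at most $4m/n+4e^{-ci}$. The second decides each pixel by the sign of the sum of its own data. A pixel seen $t$ times is wrong with probability at most $e^{-t/2}$, so the risk is at most $4e^{-i/(3n)}$. We use the first bound for $i\le6n\log n$ and the second otherwise. Since $(m/n)(n\log n)^\alpha$ is bounded, the first property follows.

Coordinate permutations and the global sign change preserve $\Prob_r$ and $\Prob_n$ and act transitively on $\M$. Averaging an optimal critic over this group and subtracting a constant gives an optimal critic that vanishes on $\M$. It lies below the distance function $d_\M$, so $d_\M$ is optimal as well.

Let $z$ be a minimizer of \eqref{eq:var} and let $w\in\M$ be nearest to $z$. At most $m$ pixels are observed, so there are $w_\pm\in\M_\pm$ that agree with $w$ on them. Let $z_\pm$ equal $z$ on the observed pixels and $w_\pm$ elsewhere. Then $Az_\pm=Az$ and $d_\M(z_\pm)\le\|z-w\|=d_\M(z)$, so both $z_+$ and $z_-$ are minimizers. They differ by $2/\sqrt n$ in at least $n-3m\ge n/4$ pixels.
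\end{proof}

\section{Training with a Fixed Operator}\label{sec:fixed}
In the formulation of \cite{AR}, all training measurements come from one operator. Let $A$ now be a fixed matrix. Write $\Pi$ for the orthogonal projection onto $(\ker A)^\perp$, and $\Pi^\perp=I-\Pi$. The pseudo-inverse, Tikhonov regularization and the backprojection of filtered data all produce images in $(\ker A)^\perp$, whatever the noise.

Call $f$ \emph{blind} on a set if $f(z')\le f(z)$ for all $z,z'$ in that set with $Az'=Az$ and $\|z'\|\ge\|z\|$. Among images with the same data, such a regularizer is minimized by all those of largest norm.

\begin{theorem}[Blindness in the null space]\label{thm:blind}
Let $\Prob_r$ have compact support $\M$, and let $\Prob_n$ be any distribution on $(\ker A)^\perp$ with finite first moment. For every critic there is a critic that is blind on $\R^n$ and whose training loss is no larger. Every optimal critic is blind on $\M$.
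\end{theorem}
\begin{proof}
Given $f$, define
\[
f_-(z)=\sup_{w\in(\ker A)^\perp}\big[f(w)-\|z-w\|\big].
\]
This function is $1$-Lipschitz, satisfies $f_-\le f$, and equals $f$ on $(\ker A)^\perp$. It is blind on $\R^n$, because $\|z-w\|^2=\|\Pi z-w\|^2+\|\Pi^\perp z\|^2$. Replacing $f$ by $f_-$ lowers the loss by $\E_{\Prob_r}(f-f_-)\ge0$. If $f$ is optimal, this quantity vanishes, and $f=f_-$ on $\M$ by continuity.
\end{proof}

Consider inpainting with a fixed mask of $m$ pixels and a critic that is blind on $\Omega$. Take any minimizer of \eqref{eq:var} and replace its missing pixels by arbitrary values $\pm n^{-1/2}$. The result is again a minimizer. With random signs its mean squared error is at least $1-m/n$, whatever the true image. This happens for some optimal critic under every $\Prob_r$, and for all optimal critics when $\supp\Prob_r=\Omega$. The variation of the views in Theorems \ref{thm:loss} and \ref{thm:rates} is therefore essential.

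A low-dimensional data manifold does not remove the obstruction. For exact data and the pseudo-inverse, the situation can be described completely.

\begin{theorem}[Exact criterion]\label{thm:half}
Let $\Prob_r$ have compact support $\M$ and let $\Prob_n=\Pi_\#\Prob_r$. Then $z\mapsto-\|\Pi^\perp z\|$ is an optimal critic. Suppose also that $\M$ is disjoint from $(\ker A)^\perp$ and that any two of its points are joined by a Lipschitz path in $\M$. Then the following hold.
\begin{enumerate}
\item[(a)] On $\M$, every optimal critic equals $-\|\Pi^\perp\cdot\|$ plus a constant.
\item[(b)] There is an optimal critic for which each $x\in\M$ minimizes $f$ on $\{z:Az=Ax\}$ if and only if
\begin{align}\label{eq:crit}
\|\Pi^\perp x'\|-\|\Pi^\perp x\|\le\|\Pi(x'-x)\|\qquad\text{for all }x,x'\in\M .
\end{align}
\item[(c)] Suppose that \eqref{eq:crit} fails by $t>0$ at $(x,x')$. Then for every optimal critic and every $\lambda>0$, all minimizers over $\R^n$ of $\|Az-Ax\|^2+\lambda f(z)$ are at distance at least $t$ from $x$.
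\end{enumerate}
\end{theorem}
\begin{proof}
Every critic satisfies $f(\Pi x)-f(x)\le\|\Pi^\perp x\|$, and $-\|\Pi^\perp\cdot\|$ attains equality. A critic is therefore optimal exactly when equality holds on $\M$.

(a) For an optimal critic and $x,x'\in\M$,
\[
f(\Pi x')-f(\Pi x)\le\|\Pi x'-x\|-\|\Pi^\perp x\|\le\frac{\|x'-x\|^2}{2\min_{w\in\M}\|\Pi^\perp w\|}.
\]
The same bound holds with $x$ and $x'$ exchanged. So $f\circ\Pi$ has zero derivative along every Lipschitz path in $\M$ and is constant on $\M$. This gives (a).

(c) The point $v=\Pi x+\Pi^\perp x'$ satisfies $Av=Ax$. By (a),
\[
f(v)\le f(x')+\|\Pi(x'-x)\|=f(x)-t .
\]
A minimizer $\hat x$ has $f(\hat x)\le f(v)$, and the Lipschitz property gives $\|\hat x-x\|\ge t$.

(b) The point $v$ shows that \eqref{eq:crit} is necessary. For sufficiency, let
\[
f_+(z)=\min_{x'\in\M}\big[\|z-x'\|-\|\Pi^\perp x'\|\big].
\]
This critic is at least $-\|\Pi^\perp z\|$, with equality on $\M$ and on $\Pi\M$, so it is optimal. If $x\in\M$ and $Az=Ax$, then $\|z-x'\|\ge\|\Pi(x'-x)\|$. Hence \eqref{eq:crit} gives $f_+(z)\ge-\|\Pi^\perp x\|=f_+(x)$.
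\end{proof}

\begin{remark}[Half of the pixels]
Let $\M$ consist of the constant images $s\,n^{-1/2}(1,\dots,1)$ with $1/2\le s\le1$, and observe $m$ fixed distinct pixels, $1\le m<n$. One pixel determines the image. However, \eqref{eq:crit} holds only when $m\ge n/2$. Below this threshold, every optimal critic gives an error of at least $(1-s)\big(\sqrt{1-m/n}-\sqrt{m/n}\big)$ on exact data.
\end{remark}

\begin{remark}[The projection assumption]
Under the projection assumption of \cite{AR}, the distance to $\M$ is an optimal critic \cite[Theorem 2]{AR}. By part (a), in the setting of Theorem \ref{thm:half} that assumption can hold only if all images have null-space components of exactly the same norm.
\end{remark}

\section{Conclusion}
With randomly varying views and added training noise, the adversarial loss is a valid surrogate for the supervised reconstruction error. It bounds the error of every critic, and its minimum is small enough to give the supervised rates of Theorem \ref{thm:rates} for arbitrary image distributions. With one fixed undersampled operator, the same loss prefers images of large norm among those that fit the data. Good performance in that setting cannot be explained by optimality of the loss alone. It has to draw on something further, such as the architecture, the relaxed Lipschitz constraint or early stopping.

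\section{Extensions}
The results leave several questions open.
\begin{itemize}
\item \emph{Low noise.} The comparison with supervised methods costs a factor of order $1+B^2/\sigma^2$ in the number of views, and our numerical constants are far too large for practical use. We do not prove exact recovery from noiseless data.
\item \emph{Slow rates.} The exponent $1/2$ in Theorem \ref{thm:rates}(i) is the familiar barrier for least squares estimators \cite{Birge}. We do not know whether it is necessary for unquantized training.
\item \emph{Computation.} The guarantees concern global minimizers of \eqref{eq:var} and an exact Lipschitz constraint. Theorem \ref{thm:loss} covers convex critics, but Theorem \ref{thm:opt} bounds the minimum over all critics. A version for convex critics would give the same rates by convex optimization when $\Omega$ is convex.
\end{itemize}

\section*{Appendix}
\subsection*{A\quad Proofs of the Lemmas}
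We write $W_u=m^{-1}\sum_i\xi_i$, where the vectors $\xi_i=a_i^T(a_iu+\tau g_i)-u$ are independent, identically distributed and centered.

\begin{proof}[Proof of Lemma \ref{lem:size}]
For a unit vector $h$,
\[
\operatorname{Var}\ip{\xi_1}h=\tau^2+\operatorname{Var}\ip{au}{ah}\in[\tau^2,\tau^2+B^2].
\]
So the eigenvalues of $\operatorname{Cov}\xi_1$ lie in $[\tau^2,1.01\tau^2]$, which gives the bound on $\E\|W_u\|^2$. Now split
\[
\|W_u\|^2=\frac1{m^2}\sum_i\|\xi_i\|^2+\frac1{m^2}\sum_{i\ne j}\ip{\xi_i}{\xi_j}.
\]
The second term has second moment $2m^{-3}(m-1)\|\operatorname{Cov}\xi_1\|_F^2\le3\ell^4/n$. Its absolute value thus exceeds $\ell^2/4$ with probability at most $48/n$.

For the first term, $\|\xi_i\|\le\tau\|a_i^Tg_i\|+2B\sqrt{\kappa n}$. Given $a_i$, the variable $\|a_i^Tg_i\|^2$ is a weighted sum of squared standard Gaussians with total weight at most $\kappa n$. By convexity, $\E\exp(\|a_i^Tg_i\|^2/(4\kappa n))\le\sqrt2$. The variables $\|\xi_i\|^2/(\tau^2n)$ therefore have sub-exponential norm at most $C\kappa$, and their mean lies in $[1,1.01]$. By Bernstein's inequality \cite[Theorem 2.8.1]{Vershynin}, their average lies in $[1/2,2]$ except with probability $2e^{-cm/\kappa^2}\le2/n$. Outside the two exceptional events, $\ell^2/4\le\|W_u\|^2\le9\ell^2/4$.
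\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Introduce independent copies $a_i'$ of the views and independent random signs $\epsilon_i$. By Jensen's inequality and symmetry, the left side is at most
\[
\E\max_h\Big[\frac1m\sum_i\epsilon_i\big(\psi(a_i',h)-\psi(a_i,h)\big)-p(h)\Big]\le\E\max_h\Big[\frac2m\sum_i\epsilon_i\psi(a_i,h)-p(h)\Big].
\]
Let $\gamma_i$ be independent standard Gaussians with signs $\epsilon_i$. Since $\epsilon_i=\sqrt{\pi/2}\,\E[\gamma_i\mid\epsilon_i]$, Jensen's inequality bounds the last expression by
\[
\E\max_h\Big[\frac{\sqrt{2\pi}}m\sum_i\gamma_i\psi(a_i,h)-p(h)\Big].
\]
Given the views, this Gaussian process has the same mean as $\sqrt{2\pi}L\ip\zeta h-p(h)$, and its increments have no larger variance. Under these two conditions the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{Adler} states that its expected maximum is no larger.
\end{proof}

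\begin{proof}[Proof of Lemma \ref{lem:dec}]
Fix $u\in\Omega$, $h\in\Omega-\Omega$ and $s\in\R$. Integrating over $g_1$ gives $\E e^{s\ip{\xi_1}h}=\E e^Y$, where
\[
Y=s\big(\ip{au}{ah}-\ip uh\big)+\tfrac12s^2\tau^2\|ah\|^2 .
\]
Since $|\ip{au}{ah}|\le B\|h\|_{\max}$, Hoeffding's lemma gives $\E e^Y\le\exp(s^2\tau^2\|h\|_{\max}^2)$ for all $s$.

If $|s|\le\tau^{-2}$, then $|Y|\le6B^2/\tau^2\le1$, and
\[
\E Y=\tfrac12s^2\tau^2\|h\|^2,\qquad\E Y^2\le2s^2B^2\|h\|^2+2s^4\tau^4B^2\|h\|^2\le4s^2B^2\|h\|^2 .
\]
From $e^Y\le1+Y+Y^2$ we get $\E e^Y\le\exp(s^2\tau^2\|h\|^2)$ in this range.

Let $\|\cdot\|_*$ be the Euclidean norm with $0<\theta\le1$, or the norm $\|\cdot\|_{\max}$ with any $\theta>0$. Taking $s=\pm\theta/\tau^2$ and multiplying over the $m$ views, we find in both cases
\[
\E\exp\Big(\frac{\theta m}{\tau^2}\big(|\ip{W_u}h|-\theta\|h\|_*^2\big)\Big)\le2 .
\]
The Donsker--Varadhan inequality states that $\E_P\Psi\le\mathrm{KL}(P\|Q)+\log\E_Qe^\Psi$. Apply it conditionally on $X_0=u$, with $P$ the joint law of $J$ and $(A,g)$, and $Q$ the product of their marginals. Averaging over $u$ gives
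\[
\frac{\theta m}{\tau^2}\big(\E|\ip WJ|-\theta\,\E\|J\|_*^2\big)\le\iota+\log2 .
\]
For the Euclidean norm this implies \eqref{eq:dec1}. For $\|\cdot\|_{\max}$, optimizing over $\theta>0$ gives \eqref{eq:dec2}.
\end{proof}

\end{document}
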